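# CROWN Converges Quadratically on Average: Optimal Rates for Probabilistic Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and bound verifiers bound probabilities over a neural network by splitting the input space and applying a relaxation such as CROWN to each part. On a cube of side $h$, the error of CROWN is known to be $O(h)$, and this is tight. However, a probability depends on all cubes together, so we study the average error. We prove that it is at most $100\,nL^2Vh^2$ for every ReLU network with $n$ inputs, depth $L$ and path norm $V$, regardless of its width and its number of linear regions. The reason is that the error of CROWN is dominated by the second differences of a single convex function. We use this to determine how many branches are needed for sound probability bounds of width $\varepsilon$ under a randomly shifted threshold. For fixed $n$ and $L$, the answer is $\Theta(V^n\varepsilon^{-(n-1)})$ with interval arithmetic, $\Theta(V^{n/2}\varepsilon^{-(n-1)})$ with CROWN, and $\Theta(V^{n/2}\varepsilon^{-(n-1)/2})$ if the linear bounds of CROWN are also used to cut undecided branches. In the worst case, no partition into convex sets improves on the last rate.

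## 1. Introduction

Many safety and fairness requirements on neural networks are statements about probabilities. Verifying them amounts to computing sound bounds

$$\ell\le \mathbb P[g(x)\ge\theta]\le u, \tag{1}$$

where $g$ is a network composed with a satisfaction function and $\theta$ is a threshold. The ProbBounds algorithm of Boetius et al. (2025) does this by splitting the input space into hyperrectangles and discarding those that CROWN (H. Zhang et al., 2018) can decide.

To prove completeness, Boetius et al. enclose CROWN in an interval extension that is looser than interval arithmetic. This establishes linear convergence, but it cannot show any advantage of CROWN over interval arithmetic. Their experiments do show an advantage. They also show a runtime that barely changes as the network grows, which the authors attribute to the networks having similar decision boundaries.

In this paper, we ask how accurate CROWN is on the *average* branch. For a fixed network and sufficiently small branches, most branches lie in one linear region, where CROWN is exact. This observation says nothing about large networks, where every branch can meet many linear regions. In deep networks there is also feedback: relaxation errors make further neurons unstable, and these create further errors. We show that the average error is nevertheless quadratic in the branch size, uniformly in the width. Our main contributions are

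- a convex function whose second differences dominate the error of CROWN on every hyperrectangle (Theorem 5.1),
- the resulting quadratic bound on the average error, together with a proof that a depth factor is unavoidable (Theorem 5.2 and Proposition 5.3), and
- convergence rates for ProbBounds and for a variant that cuts undecided branches, with matching lower bounds (Corollary 5.5 and Theorem 5.6).

## 2. Related Work

**Table 1.** Worst-case number of branches for $u-\ell\le\varepsilon$, as determined in this paper. The threshold is uniform on an interval of length $\eta$, and $\kappa$ bounds $V/\eta$. The dimension $n\ge2$ and the depth are fixed.

| Approach | Branches | Optimal among |
|---|---|---|
| ProbBounds, interval arithmetic | $\Theta(\kappa^{n}\varepsilon^{-(n-1)})$ | all splitting heuristics |
| ProbBounds, CROWN | $\Theta(\kappa^{n/2}\varepsilon^{-(n-1)})$ | all unions of hyperrectangles |
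| CutBounds (Section 4), CROWN | $\Theta(\kappa^{n/2}\varepsilon^{-(n-1)/2})$ | all unions of convex sets |

The closest result to ours is the linear convergence of CROWN due to Boetius et al. (2025). By itself, it yields only the first rate of Table 1 for all three approaches. Anderson et al. (2020) prove a linear worst-case bound for linear programming relaxations with one hidden layer. Tang (2022) bounds the error of linear relaxations in terms of the relaxation widths of the individual layers. Quadratic convergence is known for smooth nonlinearities (Bompadre & Mitsos, 2012; Albool & Shoukry, 2026), where it holds on every branch. For ReLU, it fails on individual branches.

Among other methods based on input partitions, Li et al. (2026) prove termination of a boundary-aware subdivision. Gründler et al. (2026) prove convergence of certified adaptive quadrature based on first-order interval enclosures. Wang & Tsiotras (2025) split on neurons, and Kofnov et al. (2025) integrate over all linear regions.

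Bounding probabilities by the half-spaces of a linear relaxation is due to Weng et al. (2019). X. Zhang et al. (2024a; 2024b) combine such half-spaces with splitting. CutBounds is a simple instance of their idea, and our contribution is its analysis.

Our proofs use the path norm (Neyshabur et al., 2015) and the standard representation of a ReLU network as a difference of convex functions (L. Zhang et al., 2018). The random threshold is a form of smoothed analysis (Spielman & Teng, 2004). The exponent $(n-1)/2$ and the cap argument in our lower bound are classical in the approximation of convex bodies by polytopes (see Dudley, 1974).

## 3. Preliminaries and Problem Statement

**Neural Networks.** A network has neurons $1,\dots,J$ and an output $J+1$, with

$$z_j(x)=b_j+\sum_{i=1}^n v_{ji}x_i+\sum_{k<j}w_{jk}y_k(x),\qquad y_k=[z_k]^+=\max(z_k,0),\qquad g=z_{J+1}.$$

This allows for skip connections and for satisfaction functions built from affine maps, $\min$ and $\max$. Throughout, $L\ge1$ bounds the *depth*, that is, the number of ReLUs on any path. Let

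$$V_{ji}=|v_{ji}|+\sum_{k<j}|w_{jk}|V_{ki},\qquad V_i=V_{J+1,i},\qquad V=\sum_{i=1}^n V_i .$$

The *path norm* $V$ sums the absolute weight products of all paths from the inputs to the output. On a cube of side $h$, interval arithmetic returns an interval of length at most $Vh$.

**Notation and Terminology.** For $h=1/M$ with $M\in\mathbb N$, let $\mathcal G_h$ be the uniform subdivision of $\mathcal X=[0,1]^n$ into cubes of side $h$. We write $\operatorname{osc}_B f=\max_Bf-\min_Bf$ and

$$\Delta_sf(c)=\frac1n\sum_{i=1}^n\big(f(c+se_i)+f(c-se_i)-2f(c)\big).$$

The operator $\Delta_s$ is linear, and it is non-negative on convex functions.

### 3.1. CROWN

Given a hyperrectangle $B$, CROWN computes affine bounds $\underline z_j\le z_j\le\overline z_j$ on $B$ for $j=1,\dots,J+1$ in turn. It concretises them to $l_j=\min_B\underline z_j$ and $u_j=\max_B\overline z_j$.

These numbers determine the *lines* of neuron $j$. If $u_j\le0$, its only line is $t\mapsto0$. Otherwise, if $l_j\ge0$, its only line is $t\mapsto t$. If $l_j<0<u_j$, the neuron is *unstable*. It then has the lower lines $t\mapsto\alpha t$ with $\alpha\in[0,1]$, and the upper line

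$$t\mapsto t+\frac{-l_j}{u_j-l_j}\,(u_j-t). \tag{2}$$

To obtain $\underline z_j$ or $\overline z_j$, CROWN walks backwards from $j$ and replaces each ReLU by a lower or upper line, according to the sign of its current coefficient.

The *standard rule* takes $\alpha=1$ if $u_j>-l_j$ and $\alpha=0$ otherwise. Our upper bounds hold for arbitrary slopes, which may differ between backward walks. They therefore also cover Fast-Lin (Weng et al., 2018) and $\alpha$-CROWN (Xu et al., 2021).

**Definition 3.1 (Gap).** Let $\underline g_B\le g\le\overline g_B$ be the affine CROWN bounds on $B$. The *gap* on $B$ is
$$\Gamma(B)=\max_B(\overline g_B-g)+\max_B(g-\underline g_B).$$

Note that $\overline g_B-\underline g_B\le\Gamma(B)$ on $B$. Furthermore, the concretised interval exceeds the exact range $g(B)$ by a total length of at most $\Gamma(B)$.

### 3.2. Probabilistic Verification

Our results on the gap require no assumptions. For Equation (1), we use the following setting.

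**Assumption 3.2.** We have $n\ge2$. The input has a positive density $\rho$ on $\mathcal X$ with $|\ln\rho(x)-\ln\rho(x')|\le\Lambda\|x-x'\|_\infty$. The threshold $\theta$ is drawn uniformly from an interval $I$ of length $\eta$, and the slopes used by CROWN do not depend on $\theta$. We fix $\kappa\ge\max(1,V/\eta)$.

This covers uniform distributions, truncated Gaussians and their mixtures. It implies $e^{-\Lambda}\le\rho\le e^{\Lambda}$.

Boetius et al. propose shifting the threshold slightly to avoid degenerate problems, and Assumption 3.2 makes this shift random. The computed bounds are valid with certainty for the threshold that is drawn. Only their width and cost are random. Example 5.7 shows why a shift is needed.

## 4. Algorithm

Algorithm 1 states ProbBounds in rounds that bisect every edge of every undecided branch. Appendix B.2 transfers our rates to the SelectProb and LongestEdge heuristics of Boetius et al. CutBounds visits the same branches and differs only in the bounds that it reports.

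> **Algorithm 1.** ProbBounds and CutBounds
>
> Set $\text{branches}\gets\{\mathcal X\}$, $\ell\gets0$, $u\gets1$. For $k=0,1,2,\dots$ and $h=2^{-k}$:
>
> 1. Compute $\underline g_B,\overline g_B$ for each $B\in\text{branches}$.
> 2. If $\min_B\underline g_B\ge\theta$, add $\mathbb P[B]$ to $\ell$. If $\max_B\overline g_B<\theta$, subtract $\mathbb P[B]$ from $u$. Otherwise, $B$ is *undecided*.
> 3. ProbBounds yields $(\ell^{(k)},u^{(k)})=(\ell,u)$. CutBounds yields Equation (3).
> 4. Replace branches by the cubes of $\mathcal G_{h/2}$ inside the undecided branches.

**Cutting.** Let $\mathrm{sat}_B$ and $\mathrm{viol}_B$ be the fractions of the volume of $B$ on which $\underline g_B\ge\theta$ and $\overline g_B<\theta$, respectively. Summing over the undecided branches, CutBounds yields

$$\ell^{(k)}=\ell+e^{-\Lambda h}\sum_B\mathbb P[B]\,\mathrm{sat}_B,\qquad u^{(k)}=u-e^{-\Lambda h}\sum_B\mathbb P[B]\,\mathrm{viol}_B. \tag{3}$$

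These bounds are sound because $\rho\ge e^{-\Lambda h}\,\mathbb P[B]/\operatorname{vol}(B)$ on $B$. The volume of a cube cut by a half-space has a closed form with $2^n$ terms (Barrow & Smith, 1979). Therefore, CutBounds accesses the distribution only through $\Lambda$ and the probabilities of hyperrectangles.

## 5. Theoretical Analysis

We first bound the gap and then derive the rates of Table 1. All proofs are in the appendices.

**Theorem 5.1 (Convex Majorant).** *For every network, there is a convex function $\Phi:\mathbb R^n\to\mathbb R$ that is $2eV_i$-Lipschitz in $x_i$ for each $i$ and has the following property. For every $h>0$ and every hyperrectangle $B$ with centre $c$ and edges of length at most $h$,*
$$\Gamma(B)\le\Delta_{n(2L+1)h}\Phi(c).$$

The same function $\Phi$ serves all branches at all scales. Since second differences telescope along a grid, the gap cannot be large on many branches at once.

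**Theorem 5.2 (Quadratic Convergence on Average).** *For every network and every $h=1/M$,*
$$\frac1{|\mathcal G_h|}\sum_{B\in\mathcal G_h}\Gamma(B)\le100\,nL^2Vh^2 .$$

The next result shows that the exponent of $h$ is optimal and that depth must appear in the bound. It also shows that Theorem 5.2 fails for CROWN-IBP (H. Zhang et al., 2020), which computes $l_j$ and $u_j$ by interval arithmetic.

**Proposition 5.3 (Sharpness).**

*(a) For all $L\ge1$ and $M\ge L$, there is a network with $n=1$, $V>0$ and depth at most $L$ whose average gap on $\mathcal G_{h}$, $h=1/M$, is at least $2^{-18}LVh^2$ under the standard rule.*

*(b) There is a network with three neurons for which the gap of CROWN-IBP is at least $h/2$ on every cube of every $\mathcal G_h$.*

We now turn to probabilities.

**Theorem 5.4 (Convergence Rates).** *Let Assumption 3.2 hold, and let $h=2^{-k}$ and $a=10Lh\sqrt{n\kappa}$. In expectation over $\theta$,*

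*(a) rounds $0,\dots,k$ call CROWN at most $1+8ah^{-n}$ times,*

*(b) at most $a^2h^{-n}$ cubes of $\mathcal G_h$ are undecided although their exact range $g(B)$ would decide them,*

*(c) ProbBounds has $u^{(k)}-\ell^{(k)}\le2e^\Lambda a$, and*

*(d) CutBounds has $u^{(k)}-\ell^{(k)}\le(1+\Lambda)e^\Lambda a^2$.*

Part (b) supports the explanation that Boetius et al. give for their runtimes. A decision boundary typically meets on the order of $h^{1-n}$ cubes. The imprecision of CROWN adds only $O(nL^2\kappa h^{2-n})$ cubes, however wide the network is.

**Corollary 5.5 (Branch Complexity).** *Let Assumption 3.2 hold and let $0<\varepsilon\le1$. With probability at least $9/10$ over $\theta$, bounds of width at most $\varepsilon$ are reached after*

*(a) $O(\kappa^n\varepsilon^{-(n-1)})$ branches by ProbBounds with interval arithmetic,*

*(b) $O(\kappa^{n/2}\varepsilon^{-(n-1)})$ branches by ProbBounds with CROWN, and*

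*(c) $O(\kappa^{n/2}\varepsilon^{-(n-1)/2})$ branches by CutBounds with CROWN.*

*The constants depend only on $n$, $L$ and $\Lambda$.*

All three rates are optimal jointly in $\kappa$ and $\varepsilon$.

**Theorem 5.6 (Optimality).** *Let $n\ge2$, let the input be uniform on $\mathcal X$, and let $I=[\frac14,\frac12]$. There are $c_n,\varepsilon_n>0$ such that the following holds for all $\kappa\ge84n^2$ and $0<\varepsilon\le\varepsilon_n$. In each case below, there is a network with one hidden layer and $V/\eta\le\kappa$ such that, for every $\theta\in I$, any $T$ subsets of $\{x\in\mathcal X: g(x)\ge\theta\}$ that cover all but $\varepsilon$ of its probability satisfy*

*(a) $T\ge c_n\kappa^n\varepsilon^{-(n-1)}$ if they are hyperrectangles certified by interval arithmetic,*

*(b) $T\ge c_n\kappa^{n/2}\varepsilon^{-(n-1)}$ if they are hyperrectangles, and*

*(c) $T\ge c_n\kappa^{n/2}\varepsilon^{-(n-1)/2}$ if they are convex.*

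By (b), replacing CROWN with an exact solver does not improve the worst-case order of ProbBounds. By (c), neither neuron splitting nor general polytopes improve the worst-case order of CutBounds. These are bounds on the number of regions, and they do not constrain algorithms that work without regions. The network in (c) grows as $\varepsilon\to0$, as it must, since a fixed network has finitely many linear regions.

**Example 5.7 (Fixed Thresholds).** Let $z=x_1-x_2$, $g=[z]^+-[-z]^+$ and $\theta=0$, with uniform inputs. On each diagonal square of $\mathcal G_h$, the standard rule gives $\underline g_B=(z-h)/2$ and $\overline g_B=(z+h)/2$. Hence $\mathrm{sat}_B=\mathrm{viol}_B=0$, and CutBounds has $u^{(k)}-\ell^{(k)}\ge h$. Theorem 5.4(d) can therefore fail at an individual threshold, even when $\mathbb P[g=\theta]=0$.

## 6. Comparison with Reported Experiments

We ran no experiments, but published measurements permit a rough comparison. For the five-dimensional ACAS Xu networks, the rate in Corollary 5.5(b) suggests that raising the time budget from ten seconds to one hour shrinks $u-\ell$ by a factor of $360^{1/4}\approx4.4$. The five extended safety experiments of Boetius et al. (2025) show factors of $4.3$, $16$, $5.4$, $3.2$ and $5.0$. These runs use a fixed threshold and the BaBSB heuristic, so they lie outside our assumptions and are not a test of our theorems.

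## 7. Conclusion

CROWN is a first-order method on its worst branch and a second-order method on the average branch, uniformly in the network width. As a result, it attains the optimal number of regions for probabilistic verification, up to factors that depend on the dimension, the depth and the density. We did not determine the exact depth factor in Theorem 5.2, which lies between $L$ and $L^2$. Our rates also remain exponential in the input dimension, and they do not cover discrete or unbounded inputs.

## Impact Statement

This work is theoretical. It describes the cost of sound probability bounds, whose practical meaning still depends on an appropriate model of the inputs.

## A. Theoretical Analysis of CROWN

### A.1. Second Differences

**Lemma A.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with subgradient $p$ at $c$, and let $\|v\|_\infty\le s/n$. Then*
$$0\le f(c+v)-f(c)-p\cdot v\le f(c+v)+f(c-v)-2f(c)\le\Delta_sf(c).$$

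*Proof.* The first two inequalities are the subgradient inequalities at $c+v$ and $c-v$. The function $D(v)=f(c+v)+f(c-v)-2f(c)$ is convex and even. Therefore,
$$D(v)\le\frac1n\sum_iD(nv_ie_i)\le\frac1n\sum_iD(se_i)=\Delta_sf(c).\qquad\square$$

**Lemma A.2.** *Let $f:\mathbb R^n\to\mathbb R$ be $\lambda_i$-Lipschitz in $x_i$ for each $i$, and let $k\in\mathbb N$. The average of $\Delta_{kh}f$ over the centres of $\mathcal G_h$ is at most $\frac2nk^2h^2\sum_i\lambda_i$.*

*Proof.* Consider a row of centres $c_m=c_0+mhe_i$, $0\le m<M$, and extend this notation to all $m\in\mathbb Z$. Let $d_m=f(c_{m+k})-f(c_m)$, so that $|d_m|\le\lambda_ikh$. The second differences in direction $i$ along the row sum to
$$\sum_{m=0}^{M-1}(d_m-d_{m-k})=\sum_{m=M-k}^{M-1}d_m-\sum_{m=-k}^{-1}d_m\le2\lambda_ik^2h.$$
Divide by $M=1/h$ and average over the rows and over $i$. $\square$

The next lemma is the main tool. If a function is close to zero compared with its oscillation, either it or its absolute value must bend nearby.

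**Lemma A.3.** *Let $z=P-N$ with $P,N:\mathbb R^n\to\mathbb R$ convex, and let $\varphi=2\max(P,N)+P+N$. Let $B$ have centre $c$ and edges of length at most $h$. For every $m\in\mathbb N$,*
$$2m\operatorname{osc}_Bz\le2\min_B|z|+\Delta_{n(m+1)h}\varphi(c).$$

*Proof.* Let $R=2m+2$ and $s=n(m+1)h$, so that $\|Rv\|_\infty\le s/n$ for $v\in B-c$. Choose subgradients $p$ of $P$ and $q$ of $N$ at $c$.

The remainder $r_P(v)=P(c+v)-P(c)-p\cdot v$ is convex and vanishes at zero. By Lemma A.1,
$$0\le r_P(v)\le r_P(Rv)/R\le\Delta_sP(c)/R\qquad\text{for }v\in B-c,$$
and likewise for $N$. Let $v^*$ maximise $(p-q)\cdot v$ over the symmetric set $B-c$, with maximum $\mu$. Since $z(c+v)=z(c)+(p-q)\cdot v+r_P(v)-r_N(v)$, we obtain
$$R\operatorname{osc}_Bz\le2R\mu+\Delta_s(P+N)(c). \tag{4}$$

Now let $\Psi=\max(P,N)$. Lemma A.1 and the subgradient inequalities give
$$\begin{aligned}\Delta_s\Psi(c)&\ge P(c+Rv^*)+N(c-Rv^*)-2\Psi(c)\\&\ge R\mu+P(c)+N(c)-2\Psi(c)=R\mu-|z(c)|.\end{aligned}$$
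Inserting this into (4) yields $R\operatorname{osc}_Bz\le2|z(c)|+\Delta_s\varphi(c)$. The claim follows from $|z(c)|\le\min_B|z|+\operatorname{osc}_Bz$. $\square$

**Lemma A.4.** *Each $z_j$ can be written as $P_j-N_j$, where $P_j$ and $N_j$ are convex on $\mathbb R^n$ and $V_{ji}$-Lipschitz in $x_i$. Consequently, $\varphi_j=2\max(P_j,N_j)+P_j+N_j$ is convex and $4V_{ji}$-Lipschitz in $x_i$.*

*Proof.* We use induction on $j$. With $\Psi_k=\max(P_k,N_k)$, we have $y_k=\Psi_k-N_k$, and $\Psi_k$ is convex and $V_{ki}$-Lipschitz in $x_i$. It suffices to take
$$\begin{aligned}P_j&=b_j+\sum_iv_{ji}x_i+\sum_{k<j}\big([w_{jk}]^+\Psi_k+[-w_{jk}]^+N_k\big),\\N_j&=\sum_{k<j}\big([w_{jk}]^+N_k+[-w_{jk}]^+\Psi_k\big).\qquad\square\end{aligned}$$

### A.2. Quadratic Convergence

*Proof of Theorem 5.1.* Fix $B$ and run CROWN on it, which fixes the lines of all neurons. An *execution* consists of an input $x\in B$ and one line for each neuron. Evaluating the network at $x$ with each ReLU replaced by its line gives values $\hat z_j$ and $\hat y_j$. By Section 3.1, both $\underline z_j(x)$ and $\overline z_j(x)$ are values of $\hat z_j$ in executions with input $x$. In particular, $l_j$ and $u_j$ are values of $\hat z_j$.

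Let $E_j$ be the diameter of the set of deviations $\hat z_j-z_j(x)$ over all executions. Define $F_j$ in the same way from $\hat y_j-y_j(x)$. Then
$$\Gamma(B)\le E_{J+1},\qquad E_j\le\sum_{k<j}|w_{jk}|F_k. \tag{5}$$
Since $\underline z_j\le z_j\le\overline z_j$, the deviations include a non-positive and a non-negative number. Therefore, $|\hat z_j-z_j(x)|\le E_j$ in every execution.

Let $s=n(2L+1)h$. We claim that
$$F_j\le\Big(1+\frac1L\Big)E_j+\frac1{2L}\Delta_s\varphi_j(c). \tag{6}$$
We distinguish three cases.

- *Inactive neuron.* If $u_j\le0$, then $\hat y_j=y_j=0$ and $F_j=0$.
- *Active neuron.* If $u_j>0$ and $l_j\ge0$, then $\hat y_j=\hat z_j$ and $y_j=z_j$, so $F_j=E_j$.
- *Unstable neuron.* Let $H$ be the convex hull of all values of $\hat z_j$. Its length is at most $E_j+\operatorname{osc}_Bz_j$. It contains $l_j$ and $u_j$, and hence $0$. A lower line maps $\hat z_j$ to a convex combination of $\hat z_j$ and $0$. The upper line (2) maps it to a convex combination of $\hat z_j$ and $u_j$. Thus $\hat y_j\in H$, which is also the observation behind the interval extension of Boetius et al. Since $\operatorname{osc}_By_j\le\operatorname{osc}_Bz_j$, we obtain
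$$F_j\le E_j+2\operatorname{osc}_Bz_j.$$
The executions attaining $l_j<0$ and $u_j>0$ show that $z_j$ takes a value below $E_j$ and a value above $-E_j$ on $B$. By continuity, $\min_B|z_j|\le E_j$. Lemma A.3 with $m=2L$ now gives $2\operatorname{osc}_Bz_j\le E_j/L+\Delta_s\varphi_j(c)/(2L)$.

This proves (6). Let $A_j$ be the sum of the absolute weight products of all paths from neuron $j$ to the output. When we unroll (5) and (6), each path collects at most $L$ factors $1+1/L$, whose product is below $e$. Hence
$$\Gamma(B)\le\Delta_s\Phi(c),\qquad\text{where }\Phi=\frac e{2L}\sum_{j=1}^JA_j\varphi_j .$$
The function $\Phi$ is convex and does not depend on $B$. The sum $\sum_jA_jV_{ji}$ counts each path from $x_i$ to the output once per ReLU on it, so it is at most $LV_i$. By Lemma A.4, $\Phi$ is $2eV_i$-Lipschitz in $x_i$. $\square$

*Proof of Theorem 5.2.* Apply Lemma A.2 to $\Phi$ with $k=n(2L+1)$. The average gap is at most
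$$4en(2L+1)^2Vh^2\le36e\,nL^2Vh^2\le100\,nL^2Vh^2.\qquad\square$$

### A.3. Sharpness

*Proof of Proposition 5.3(a).* For $L<260$, take $g=[x-h/2]^+$. Here $V=1$, and the upper line exceeds $g$ by $h/4$ at $x=h/2$. The average gap is at least $h^2/4$, which suffices.

Let $L\ge260$. We use the coordinate $t=Mx$, in which the cubes are the intervals $[i,i+1]$. Let $\sigma_k=1$ for odd $k$ and $\sigma_k=2$ for even $k$. Define $f_0=y_0=0$ and, for $1\le k\le L$,
$$f_k(t)=\sigma_k\Big(t-\frac k{512}\Big),\qquad z_k=y_{k-1}+f_k-f_{k-1},\qquad g=y_L.$$
Each $f_k-f_{k-1}$ has slope $\pm1$ in $t$, so $V=LM$. The weights between neurons are positive. Hence upper bounds use only upper lines, and lower bounds use only lower lines.

Fix a cube $[i,i+1]$ with $0\le i\le L/1024$. The neurons $k\le512i$ are active, and both of their bounds equal $f_k$. We index the remaining neurons by $m=k-512i\ge1$, noting that $\sigma_k=\sigma_m$. We show by induction on $m$ that they are all unstable with $\alpha=1$, so that the lower bound on $y_k$ remains $f_k$.

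*One step.* Let $G_m,G'_m\ge0$ be the differences between the upper and lower bounds on $y_k$ at $t=i$ and $t=i+1$. Let $S_m=G_m+G'_m$ and $d_m=G_m-G'_m$, with $S_0=d_0=0$. If the claim holds before step $m$, then
$$-l_k=\frac{\sigma_mm}{512},\qquad W_m:=u_k-l_k=\max(G_{m-1},G'_{m-1}+\sigma_m).$$
In particular, $(S_{m-1}+1)/2\le W_m\le S_{m-1}+2$. The claim holds at step $m$ if
$$W_m>\sigma_mm/256. \tag{7}$$

Suppose that (7) holds, and let $\gamma_m=-l_k/W_m\in(0,\frac12)$ and $\delta_m=|\sigma_m-d_{m-1}|$. The two endpoint values of $\overline z_k$ differ by $\delta_m$. The line (2) fixes the larger one and raises the smaller one by $\gamma_m\delta_m$. Thus $S_m=S_{m-1}+\gamma_m\delta_m$, and $d_m$ lies between $d_{m-1}$ and $\sigma_m$. It follows that
$$(S_m+2)^2-(S_{m-1}+2)^2\ge\frac{2m\delta_m}{512},\qquad\delta_m+\delta_{m+1}\ge|\sigma_m-d_m|+|\sigma_{m+1}-d_m|\ge1.$$

*Induction.* If (7) holds up to step $m$, summing gives
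$$(S_m+2)^2\ge\sum_{j=1}^{m-1}\frac{j(\delta_j+\delta_{j+1})}{512}\ge\frac{(m-1)^2}{1024},\qquad\text{so}\qquad S_m\ge\frac{m-65}{32}. \tag{8}$$
For $m<256$, condition (7) follows from $W_m\ge\sigma_m$. For $m\ge256$, Equation (8) at step $m-1$ gives $W_m\ge(m-34)/64>m/128$, which again implies (7). This completes the induction.

The last neuron has $m\ge L/2$. By (8), the gap on the cube is at least $S_m/2\ge(L/2-65)/64\ge L/256$. There are at least $L/1024$ such cubes. The average gap is therefore at least $2^{-18}L^2h=2^{-18}LVh^2$. $\square$

*Proof of Proposition 5.3(b).* Let $y_1=y_2=[x]^+$ and $g=[y_1-y_2]^+=0$. On each cube, interval arithmetic bounds $y_1-y_2$ by $[-h,h]$. The first two neurons are active, so (2) yields the upper bound $h/2$. $\square$

## B. Convergence Rates

### B.1. Rounds

*Proof of Theorem 5.4.* The affine bounds on a cube do not depend on $\theta$. We may therefore consider them for all of $\mathcal G_h$, including cubes that the algorithm never visits. By Theorem 5.2, the average of $\Gamma(B)/\eta$ over $\mathcal G_h$ is at most $a^2$. We first show that

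$$\text{the expected fraction of undecided cubes in }\mathcal G_h\text{ is at most }2a. \tag{9}$$

We may assume $a<1/2$. Let $m=\lceil1/a\rceil\le2/a$ and $s=n(m+1)h$. Let $\theta_0$ be the midpoint of $I$, and let $\varphi$ be the function that Lemma A.4 provides for $g-\theta_0$.

A cube $B$ with centre $c$ is undecided only if $\theta$ lies in its concretised interval. If this interval misses $I$, this never happens. Otherwise, $\min_B|g-\theta_0|\le\eta/2+\Gamma(B)$, and Lemma A.3 gives
$$\Pr_\theta[B\text{ undecided}]\le\frac{\operatorname{osc}_Bg+\Gamma(B)}\eta\le\frac1{2m}+\frac{2\Gamma(B)}\eta+\frac{\Delta_s\varphi(c)}{2m\eta}.$$
By Lemma A.2, the average of $\Delta_s\varphi$ is at most $8n(m+1)^2Vh^2\le32nm^2Vh^2$. Since $n\kappa h^2\le a^2/100$, the average of the right-hand side is at most
$$\frac a2+2a^2+0.16\,ma^2\le2a.$$
This proves (9).

(a) Each undecided cube causes $2^n$ calls in the next round. Applying (9) to each round $j<k$ bounds the expected number of calls by
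$$1+2^n\sum_{j<k}2a\,2^{k-j}\,2^{jn}\le1+\frac{2^{n+1}}{2^{n-1}-1}\,ah^{-n}\le1+8ah^{-n}.$$

(b) The thresholds for which the exact range decides $B$ but CROWN does not have total length at most $\Gamma(B)$. Divide by $\eta$ and sum over $\mathcal G_h$.

(c) The width is the total probability of the undecided branches. Apply (9) and $\mathbb P[B]\le e^\Lambda h^n$.

(d) By (3), an undecided branch contributes
$$\mathbb P[B]\big(1-e^{-\Lambda h}(\mathrm{sat}_B+\mathrm{viol}_B)\big)\le\mathbb P[B]\,\Lambda h+\mathbb P[B]\,(1-\mathrm{sat}_B-\mathrm{viol}_B)$$
to the width. By (c) and $2h\le a$, the first terms have expected sum at most $\Lambda e^\Lambda a^2$. The factor $1-\mathrm{sat}_B-\mathrm{viol}_B$ is the fraction of $x\in B$ with $\underline g_B(x)<\theta\le\overline g_B(x)$. By Fubini's theorem, its expectation is at most $\Gamma(B)/\eta$. Summing over all of $\mathcal G_h$ bounds the expected sum of the second terms by $e^\Lambda a^2$. $\square$

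*Proof of Corollary 5.5.* In each case, consider the first round in which our bound on the expected width is at most $\varepsilon/20$. By Markov's inequality, with probability at least $9/10$ the width is at most $\varepsilon$ and the number of branches is at most $20$ times its expectation.

The parameter $a$ starts above $1$ and halves in each round. The chosen round therefore has $a=\Theta(\varepsilon)$ in case (b) and $a=\Theta(\sqrt\varepsilon)$ in case (c). Both claims follow from Theorem 5.4(a) and $ah^{-n}=(10L\sqrt{n\kappa})^na^{1-n}$.

For (a), interval arithmetic leaves a cube undecided with probability at most $\kappa h$. The expected width is thus at most $\kappa h$. The summation used for Theorem 5.4(a) bounds the expected number of branches by $1+4\kappa h^{1-n}$. The chosen round has $h=\Theta(\varepsilon/\kappa)$. $\square$

### B.2. SelectProb and LongestEdge

Corollary 5.5(a) and (b) also hold when ProbBounds repeatedly processes a most probable branch and, if it is undecided, bisects a longest edge. After $nk$ such splits, a branch is a cube of side $h=2^{-k}$.

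Stop when all remaining branches have probability below $e^{-\Lambda}h^n$. They then have volume below $h^n$ and lie in undecided cubes of $\mathcal G_h$. The width bounds for round $k$ therefore apply.

Every processed branch has volume at least $e^{-2\Lambda}h^n\ge2^{-nk'}$, where $k'=k+\lceil3\Lambda\rceil$. Apart from $\mathcal X$, it arises by at most $n$ splits from an undecided cube of side $2^{-j}$ with $j<k'$. Each such cube has fewer than $2^{n+1}$ descendants of this kind. The expected number of branches is thus at most twice our bound for round $k'$, which changes only the constants.

## C. Lower Bounds

*Proof of Theorem 5.6.* For $\theta\in[\frac14,\frac12]$ and $0<\tau\le\frac18$, define the shells
$$\mathcal S_r=\Big\{t\in[0,1]^n:\theta\le\sum_it_i^r\le\theta+\tau\Big\},\qquad r\in\{1,2\}.$$
The volume of $\mathcal S_r$ is a positive constant multiple of $(\theta+\tau)^{n/r}-\theta^{n/r}$. Hence both shells have volume at least $\omega\tau$ for some $\omega=\omega(n)>0$. We set $\tau=2\cdot3^n\varepsilon/\omega$ and choose $\varepsilon_n$ such that $\tau\le\frac18$.

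*Case (a).* Let $K=\lfloor\kappa/(12n)\rfloor$, $y_1=y_2=[\sum_ix_i]^+$ and $g=(K+1)y_1-Ky_2$. Then $g=\sum_ix_i$ on $\mathcal X$ and $V/\eta=4(2K+1)n\le\kappa$. On $[\underline x,\overline x]$, interval arithmetic gives the lower bound
$$\sum_i\underline x_i-K\sum_i(\overline x_i-\underline x_i).$$
If this is at least $\theta$ and the hyperrectangle meets $\mathcal S_1$, each edge has length at most $\tau/K$. Therefore, $T(\tau/K)^n\ge\omega\tau-\varepsilon\ge\omega\tau/2$, which proves (a).

*The network for (b) and (c).* Let $K=\lfloor\sqrt{\kappa/(84n^2)}\rfloor\ge1$ and $m\in\mathbb N$. Let $q$ be the $3$-periodic function that linearly interpolates
$$q(j/m)=(j/m)^2\quad(0\le j\le m),\qquad q(2)=-n,\qquad q(3)=0.$$
On $[0,3K]$, the function $q$ is a linear combination of ReLUs whose coefficients are its changes of slope, starting from slope zero. Their absolute values sum to at most $4n+6\le7n$ per period. Hence
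$$g(x)=\sum_iq(3Kx_i)$$
is a network on $\mathcal X$ with one hidden layer and $V\le21n^2K^2\le\kappa\eta$.

We use the coordinates $t=3Kx$ and call the cubes $3j+[0,1]^n$, $j\in\{0,\dots,K-1\}^n$, the *cores*. Since $q\le1$, we have $g\le-1$ whenever some $t_i\in2+3\mathbb Z$. These hyperplanes separate the cores. A convex subset of $\{g\ge\theta\}$ therefore meets at most one core.

Suppose that the translate of a shell into each core lies in $\{g\ge\theta\}$, and that each of the $T$ sets covers volume at most $\beta$ of any one translate. Probability $\varepsilon$ corresponds to volume $(3K)^n\varepsilon$, so
$$T\beta\ge K^n\omega\tau-(3K)^n\varepsilon=K^n\omega\tau/2. \tag{10}$$
It remains to bound $\beta$. By periodicity, it suffices to consider the core $[0,1]^n$.

*Case (b).* Take $m=1$ and the shell $\mathcal S_1$. On the core, $g=\sum_it_i$. A hyperrectangle in $\{g\ge\theta\}$ that meets the core does so in a hyperrectangle whose lower corner $\underline t$ satisfies $\sum_i\underline t_i\ge\theta$. Its intersection with $\mathcal S_1$ lies in the simplex $\{t\ge\underline t:\sum_i(t_i-\underline t_i)\le\tau\}$. We may thus take $\beta=\tau^n/n!$, and (10) proves (b).

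*Case (c).* Take $m$ with $n/(4m^2)\le\tau$ and the shell $\mathcal S_2$. On the core,
$$\|t\|_2^2\le g\le\|t\|_2^2+\tau.$$
Hence $\mathcal S_2\subseteq\{g\ge\theta\}$. The intersection of the core with a convex subset of $\{g\ge\theta\}$ is convex and avoids the open ball of radius $\sqrt{\theta-\tau}$ about the origin. By separation, it lies in a half-space $\nu\cdot t\ge\sqrt{\theta-\tau}$ with $\|\nu\|_2=1$.

This half-space meets the ball of radius $\sqrt{\theta+\tau}$ in a cap of base radius $\sqrt{2\tau}$ and height $\sqrt{\theta+\tau}-\sqrt{\theta-\tau}\le4\tau$. We may thus take $\beta=4\tau(8\tau)^{(n-1)/2}$, and (10) proves (c). $\square$
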